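# Label Noise Robustness of CV+ and the Jackknife+: Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

CV+ and the jackknife+ can miss a test label at twice the nominal rate $\alpha$. Symmetric label noise can also double the rate at which an interval misses the clean label. We ask whether the two factors multiply when these methods are trained and calibrated on noisy data. For CV+ with large folds and the residual or quantile regression score, they do not. Over all distributions, learning algorithms and symmetric noises, the worst-case factor is $1/(1-\ln 2)\approx3.26$. If the noise has $N$ ordered levels, the factor is $1/\big(1-N(1-2^{-1/N})\big)$, which is $2$ for one level and $1+\sqrt2$ for two. We prove finite-sample upper bounds and show that Gaussian noise attains these constants in the limit of many folds. In two other settings the factors do multiply, even under i.i.d. Gaussian noise. One is the normalized residual score. The other is the jackknife+, where a learner can use the signs of the noise as a checksum and reach miscoverage $4\alpha-O(\alpha^2)$.

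## 1 Introduction

A regression label is often a measurement of the quantity of interest, with an error added by an instrument or an annotator. The size of the error need not be the same across the data set, since different cases may be handled by different instruments or people. A prediction interval built from such data is meant to contain the underlying quantity, although it has only been calibrated on the measurements.

Einbinder et al. (2024) studied this problem for split conformal prediction. They proved that symmetric additive noise, which may depend on the features, preserves coverage under two conditions: the clean label is conditionally symmetric and unimodal, and every interval contains the conditional median. Without these conditions, the miscoverage is still at most doubled (Medarametla and Candès, 2021). Einbinder et al. left the analysis of cross-conformal prediction and the jackknife+ for future work. These methods use every observation for both fitting and calibration, and pay a factor of two of their own (Barber et al., 2021). Combining the two results bounds the clean miscoverage by about $4\alpha$.

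In this paper we determine when both factors must be paid. For CV+ with large folds, we replace $4$ by a sharp constant between $2$ and $1/(1-\ln2)$, according to how heterogeneous the noise is. The reason for the saving is that the worst case of cross-validation needs models that rank the data in opposite orders, whereas the worst case of the noise needs a ranking that follows the noise level. We then show that the saving disappears if the score may rescale the noise, or if the folds contain far fewer than $1/\alpha$ points. Label noise therefore separates CV+ from the jackknife+, although their standard marginal guarantees are essentially the same.

## 2 CV+ Under Label Noise

### 2.1 Problem Setup

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, and $(X_{\rm test},Y_{\rm test},Z_{\rm test})$ be i.i.d. copies of $(X,Y,Z)$. We observe the features $X_i$ and the noisy labels $\tilde Y_i=Y_i+Z_i$, and we want to cover $Y_{\rm test}\in\mathbb R$. The distribution of $(X,Y)$ is arbitrary. Throughout, the noise is *symmetric*: given $(X,Y)$, the variables $Z$ and $-Z$ have the same law.

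**Definition 1 (Noise levels).** The noise has *$N$ levels* if there are a random variable $L\in\{1,\dots,N\}$ and symmetric laws $\nu_1,\dots,\nu_N$ such that $Z\mid(X,Y,L)\sim\nu_L$ and

$$\ell\mapsto\nu_\ell\big((d,\infty)\big)\ \text{ is nondecreasing for every } d\ge0. \tag{1}$$

The value $N=\infty$ refers to arbitrary symmetric noise.

An example is a pool of $N$ annotators with centered Gaussian errors of different variances. The assignment $L$ may depend on $(X,Y)$ in any way, and neither $L$ nor the laws $\nu_\ell$ need be known. One level means that $Z$ is independent of $(X,Y)$. Arbitrary symmetric noise also satisfies (1), with the real-valued level $L=|Z|$ and $\nu_\ell=\frac12(\delta_{-\ell}+\delta_\ell)$.

A *learning algorithm* is a deterministic map from data sets to score functions that ignores the order of the data. We mainly consider *additive scores*,

$$s(x,y)=|y-\hat f(x)|-\hat h(x). \tag{2}$$

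The choice $\hat h=0$ is the *residual score*. The conformalized quantile regression (CQR) score of Romano et al. (2019) is obtained by taking $\hat f$ and $\hat h$ to be the midpoint and half-width of the fitted quantile interval. In Section 2.4 we treat the *normalized score*,

$$s(x,y)=|y-\hat f(x)|/\hat u(x),\qquad \hat u>0. \tag{3}$$

**Recipe 1 (CV+ with noisy labels).**

1. Fix $\alpha\in(0,1)$. Divide the $n=Km$ indices into $K\ge2$ folds of size $m$, independently of the data. Let $k(i)$ be the fold containing $i$.
2. Fit $s_k$ on the noisy data outside fold $k$, and compute $\tilde s_i=s_{k(i)}(X_i,\tilde Y_i)$.
3. Set $D_i(x)=\tilde s_i+\hat h_{k(i)}(x)$ for the score (2), or $D_i(x)=\tilde s_i\,\hat u_{k(i)}(x)$ for the score (3).
4. Let $j_\alpha=\lceil(1-\alpha)(n+1)\rceil$. Output the closed interval $\widehat{\mathcal C}_{\rm noisy}(x)$ from the $j_\alpha$-th largest of the numbers $\hat f_{k(i)}(x)-D_i(x)$ to the $j_\alpha$-th smallest of the numbers $\hat f_{k(i)}(x)+D_i(x)$.

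The interval is $\mathbb R$ if $j_\alpha>n$, and is empty if its endpoints cross. The case $m=1$ is the jackknife+. Our baseline follows from the arguments of Barber et al. (2021, Theorem 4) and Medarametla and Candès (2021, Theorem 6).

**Proposition 1 (Known baseline).** *For either score and any symmetric noise,*

$$\mathbb P\big(Y_{\rm test}\notin\widehat{\mathcal C}_{\rm noisy}(X_{\rm test})\big)\le4\alpha+\frac2{K+1}.$$

For the residual score, the same references also give $4\alpha+2\sqrt{2/n}$. Our question is whether the constant $4$ can be lowered. We write $\mathrm{Err}_N(\alpha,K,m)$ for the supremum of the clean miscoverage over all distributions with $N$-level noise and all learning algorithms with additive scores.

### 2.2 A Motivating Example

Roughly speaking, CV+ excludes a clean label when fewer than $\alpha n$ of the noisy scores $\tilde s_i$ exceed its score under the corresponding models.

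Suppose that all models greatly underestimate $Y$ on a fraction $\beta$ of the inputs, which we call hard, and are accurate elsewhere. Half of the hard inputs go to a precise annotator and half to a much less precise one. Each model has a constant error on each half, and there are two types of model.

- Type A errs more on the imprecise half. The gap is large compared with the precise annotator's noise and small compared with the other's.
- Type B errs more on the precise half, by a gap that is large compared with both noises.

The table gives the approximate share of hard training points whose noisy score exceeds the clean score of a hard test point.

| Test point | Type A | Type B | $\frac23$ of the models A, $\frac13$ B |
|---|---|---|---|
| Precise half | $1/2$ | $1/4$ | $5/12$ |
| Imprecise half | $1/4$ | $3/4$ | $5/12$ |

With the mixture, all hard points are missed whenever $5\beta/12<\alpha$. Two annotators thus allow miscoverage close to $2.4\alpha$. The next section finds the limit of all constructions of this kind, and of any other.

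### 2.3 Theoretical Analysis

#### 2.3.1 General Analysis

Define

$$\kappa_N=1-N\big(1-2^{-1/N}\big),\qquad \kappa_\infty=1-\ln2,\qquad c_N=1/\kappa_N .$$

Then $c_1=2$, $c_2=1+\sqrt2$, $c_3\approx2.62$, and $c_N$ increases to $c_\infty\approx3.26$.

**Theorem 1.** *Apply Recipe 1 with an additive score, and suppose the noise has $N\in\{1,2,\dots,\infty\}$ levels. For every distribution, learning algorithm, $K$ and $m$,*

$$\mathbb P\big(Y_{\rm test}\notin\widehat{\mathcal C}_{\rm noisy}(X_{\rm test})\big)\le c_N\left(\alpha+\sqrt{\frac{2\alpha}m}+\frac1m\right).$$

*Moreover, for $\delta\in(0,1)$, the miscoverage conditional on the training data is at most $c_N\big(\alpha+\sqrt{\ln(2K/\delta)/(2m)}\big)$ with probability at least $1-\delta$.*

The bound does not depend on the size of the noise and needs no moments. For $\alpha=0.05$ and $m=10^4$, it is below $0.129$ with two levels and below $0.174$ for any symmetric noise, while the baseline exceeds $0.2$.

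The proof rests on the following inequality, in which $R$ represents a clean score and $R'+W'$ an independent noisy one.

**Lemma 1 (Weighted comparison).** *Let $(R,L,W)$ be real random variables with $W\mid(R,L)\sim\nu_L$, where the laws $\nu_\ell$ are symmetric and satisfy (1). Suppose that $L$ takes at most $N$ values, with no restriction if $N=\infty$. Let $(R',L',W')$ be an independent copy, and set*

$$w(\ell)=\frac2{\big(1+\mathbb P(L<\ell)\big)\big(1+\mathbb P(L\le\ell)\big)}.$$

*Then $\mathbb E\,w(L)=1$ and*

$$\mathbb E\big[w(L)\,\mathbf 1\{R'+W'\ge R\}\big]\ge\kappa_N .$$

The weights are needed. The unweighted probability $\mathbb P(R'+W'\ge R)$ can approach $1/4$, which would only recover the factor $4$. Since $w$ depends on the noise level and not on the score, the same weights serve all $K$ models, and the $K$ inequalities can be averaged. The proofs are in Appendix A.2.

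**Remark 1 (Regression function).** If a response is conditionally symmetric about $\mu(X)$, we may take $Y=\mu(X)$. Theorem 1 then bounds the probability that ordinary CV+ misses the regression function at the test point.

#### 2.3.2 Sharpness

None of the constants in Theorem 1 can be improved.

**Theorem 2.** *Let $N$ be finite and $0<\beta<\min\{1,c_N\alpha\}$. There are a distribution with centered Gaussian noise having $N$ possible variances, a learning algorithm with the residual score, and $\eta>0$ such that*

$$\mathbb P\big(Y_{\rm test}\notin\widehat{\mathcal C}_{\rm noisy}(X_{\rm test})\big)\ge\beta\big(1-e^{-2K\eta^2}\big)\quad\text{for all } m\ge1,\ K\ge1/\eta. \tag{4}$$

**Corollary 1.** *For every $N\in\{1,2,\dots,\infty\}$ and $\alpha\in(0,1)$,*

$$\lim_{K,m\to\infty}\mathrm{Err}_N(\alpha,K,m)=\min\{1,c_N\alpha\}.$$

Suppose a user wants clean miscoverage at most $\alpha_0$ and knows only that the noise is symmetric. With large folds, the nominal level $(1-\ln2)\alpha_0$ asymptotically suffices, in place of $\alpha_0/4$. No larger level works for all $K$. The proofs are in Appendix A.3.

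### 2.4 Disclaimer: Normalized Scores

Theorem 1 uses the fact that all $K$ models agree on which points are noisier. A learned normalization removes this agreement, since model $k$ sees the noise as $Z/\hat u_k(X)$.

**Proposition 2.** *Let $0<\beta<\min\{1,4\alpha\}$, and let $Z\sim\mathcal N(0,1)$ be independent of $(X,Y)$. There are a distribution of $(X,Y)$, a learning algorithm with the normalized score, and $\eta>0$ for which (4) holds.*

Together with Proposition 1, this shows that the worst case for normalized scores tends to $\min\{1,4\alpha\}$ as $K\to\infty$. CQR and normalization are two standard ways to adapt an interval's length to $x$. Under i.i.d. Gaussian label noise and with many large folds, their worst-case guarantees differ by a factor of two. The proof is in Appendix A.4.

## 3 The Jackknife+ Under Label Noise

### 3.1 Problem Setup

We return to additive scores and consider small folds. The remainder in Theorem 1 is negligible compared with $\alpha$ when $\alpha m$ is large, and the theorem says nothing when $m=1$. Without noise, the bound $2\alpha+\sqrt{2/n}$ holds at every fold size (Barber et al., 2021). One might therefore expect the dependence on $m$ to be an artifact of our proof. We show that it is real, even for noise independent of $(X,Y)$.

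### 3.2 Theoretical Analysis

**Theorem 3.** *Let $Z$ be independent of $(X,Y)$, with any given symmetric law that has no atom at zero. In each of the following cases, there are a distribution of $(X,Y)$ and a learning algorithm with the residual score for which the bound holds.*

1. *For the jackknife+ with $\alpha<1/4$,*
$$\liminf_{n\to\infty}\mathbb P\big(Y_{\rm test}\notin\widehat{\mathcal C}_{\rm noisy}(X_{\rm test})\big)\ge4\alpha(1-4\alpha).$$
2. *For a fixed fold size $m$ and an integer $M\ge2$ with $16\alpha mM^3\le1$,*
$$\liminf_{K\to\infty}\mathbb P\big(Y_{\rm test}\notin\widehat{\mathcal C}_{\rm noisy}(X_{\rm test})\big)\ge4\alpha(1-1/M)^2 .$$

**Corollary 2.** *For every $N$, both the lower and upper limits of $\mathrm{Err}_N(\alpha,K,m)/\alpha$ as $K\to\infty$ tend to $4$ as $\alpha m\to0$.*

A leave-one-out model cannot predict the noise of the omitted point. It can, however, guess in such a way that all $n$ models are right simultaneously on an event of probability about $4\alpha$.

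To see how, divide the inputs into groups numbered $1,\dots,M-1$. The learner adds, modulo $M$, the group numbers of the training points with positive noise. With probability about $1/M$, this checksum is zero on the full sample. On that event, each leave-one-out checksum reveals whether the omitted noise was positive and, if so, the group of the omitted point.

If the noise was negative, the model underestimates all groups equally, so the noise shrinks the omitted residual. If it was positive, the model reduces its error on the revealed group. A test point can then be outscored only by points of its own group with positive noise, and a random ordering within the group removes half of these. Only a quarter of one group remains, so each group can have mass close to $4\alpha$ and $M$ can be about $1/(4\alpha)$. The proof is in Appendix A.5, and Table 1 collects the results.

**Table 1.** Sharp factors $c$ in the worst-case clean miscoverage $\min\{1,c\alpha\}$ as $K\to\infty$. The baseline gives $c\le4$ in every cell.

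| Score | Folds | One level | $N$ levels | Any symmetric noise | Result |
|---|---|---|---|---|---|
| Additive | $m\to\infty$ | $2$ | $\dfrac1{1-N(1-2^{-1/N})}$ | $\dfrac1{1-\ln2}$ | Corollary 1 |
| Additive | $\alpha m\to0$ | $4$ | $4$ | $4$ | Corollary 2 |
| Normalized | any $m$ | $4$ | $4$ | $4$ | Propositions 1, 2 |

## 4 Discussion

### 4.1 Related Work

Following Einbinder et al. (2024), several papers have quantified or corrected the effect of noisy labels on split conformal prediction. These include Sesia et al. (2023) and Penso et al. (2025) for classification, Clarkson et al. (2024) for contaminated samples, and Cohen et al. (2025) for regression. They calibrate a single fitted model, so the interaction between models studied here does not arise. Barber et al. (2023) analyze the jackknife+ without exchangeability, at a cost measured in total variation.

Cross-conformal prediction is due to Vovk (2015), and CV+ and the jackknife+ to Barber et al. (2021). Gupta et al. (2022) treat general scores, and Gasparin and Ramdas (2025) shrink cross-conformal sets while retaining their guarantee for exchangeable data. The closest result to ours is the doubling theorem of Medarametla and Candès (2021), who also prove its sharpness for split conformal inference of a conditional median. To our knowledge, the resulting factor $4$ was the best known for CV+ under general symmetric noise, and its sharpness had not been examined.

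Our proofs borrow several ideas. The reduction from foldwise empirical ranks to population ranks follows Bian and Barber (2023). With one noise level, the weights in Lemma 1 are constant and the argument parallels the factor two for averaged $p$-values (Rüschendorf, 1982; Vovk and Wang, 2020). With several levels, we use the triangle inequalities for linear orders (Grötschel et al., 1985) and the decomposition of a divergence-free flow into triangles (Jiang et al., 2011).

Randomly reversing an order is the device behind the noiseless lower bound of Barber et al. (2021). Bian and Barber (2023) use modular sums of features to break training-conditional coverage. Our checksum applies this idea to the unseen noise, in the manner of the coding strategies for the hat puzzle (Ebert et al., 2003).

### 4.2 Future Research Directions

Our lower bounds use many folds and deliberately unstable learners. They describe what can be guaranteed without assumptions and do not predict typical performance. We have not determined the exact worst case for fixed $K$, the transition when $\alpha m$ is of order one, or the $O(\alpha^2)$ term for the jackknife+. The construction in Theorem 2 also uses widely separated variances. It would be useful to know the sharp constant when their ratios are bounded.

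## Appendix A. Mathematical Proofs

### A.1 Preliminaries

Define

$$\hat p(x,y)=\frac1n\sum_{i=1}^n\mathbf 1\{\tilde s_i\ge s_{k(i)}(x,y)\}.$$

**Lemma A.1.** *For either score:*

*(a) If $y\notin\widehat{\mathcal C}_{\rm noisy}(x)$, then $\hat p(x,y)\le\alpha$.*

*(b) If $y\ge\hat f_k(x)$ for all $k$ and $\hat p(x,y)\le\alpha-1/n$, then $y\notin\widehat{\mathcal C}_{\rm noisy}(x)$.*

**Proof.** The inequality $s_{k(i)}(x,y)>\tilde s_i$ is equivalent to $|y-\hat f_{k(i)}(x)|>D_i(x)$. If $y$ is above the upper endpoint or below the lower one, this holds for at least $j_\alpha\ge(1-\alpha)n$ indices. This proves (a).

In (b), it holds for at least $(1-\alpha)n+1\ge(1-\alpha)(n+1)$ indices, hence for at least $j_\alpha$. For each of them $y>\hat f_{k(i)}(x)+D_i(x)$, so $y$ is above the upper endpoint. ∎

**Proof of Proposition 1.** We recall the known arguments to confirm that they cover both scores. Add $m-1$ independent points to the test point to form one more fold. For points $i,j$ in different folds, say that $i$ beats $j$ if its noisy score is strictly larger under the model fitted without both folds. Call a point strange if it fails to beat at most $\alpha n$ of the $n$ points outside its fold.

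Suppose there are $T$ strange points. At least $T(T-m)/2$ pairs of them lie in different folds, and in each such pair some member fails to beat the other. Hence $T(T-m)/2\le T\alpha n$, so $T\le2\alpha n+m$. All $n+m$ points are strange with the same probability. By Lemma A.1(a),

$$\mathbb P\big(\tilde Y_{\rm test}\notin\widehat{\mathcal C}_{\rm noisy}(X_{\rm test})\big)\le\frac{2\alpha n+m}{n+m}\le2\alpha+\frac1{K+1}.$$

An interval that misses $Y_{\rm test}$ is disjoint from $(-\infty,Y_{\rm test}]$ or from $[Y_{\rm test},\infty)$. Given the training data and $(X_{\rm test},Y_{\rm test})$, each half-line contains $\tilde Y_{\rm test}$ with probability at least $1/2$. The clean miscoverage is therefore at most twice the noisy miscoverage. ∎

### A.2 General Analysis

**Proof of Lemma 1.** Let $F$ be the distribution function of $L$. Let $(R_i,L_i,W_i)$, $i=1,2,3$, be independent copies, and write $w_i=w(L_i)$. The function $w$ is positive, bounded and nonincreasing.

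*Step 1: integrals of $w$.* Represent $L=F^{-1}(U)$ with $U$ uniform on $(0,1)$. At an atom $\ell$, the conditional law of $U$ given $L=\ell$ is uniform on $(F(\ell-),F(\ell)]$. Off the atoms, $U=F(L)$. In both cases $w(L)=\mathbb E[2(1+U)^{-2}\mid L]$. Thus $\mathbb E\,w(L)=1$ and, with $a=F(\ell-)$ and $b=F(\ell)$,

$$\mathbb E\big[w(L)\mathbf 1\{L<\ell\}\big]=\frac{2a}{1+a},\qquad \mathbb E\big[w(L)\mathbf 1\{L>\ell\}\big]=\frac{1-b}{1+b}.$$

Let $g$ be the antisymmetric function with $g(\ell,\ell')=\frac12w(\ell)-w(\ell')$ for $\ell<\ell'$. For every $\ell$,

$$\mathbb E\,g(\ell,L)=w(\ell)\Big(\frac{1-b}2+a\Big)-\Big(\frac{1-b}{1+b}+\frac a{1+a}\Big)=0, \tag{5}$$

because both terms equal $(1-b+2a)/\big((1+a)(1+b)\big)$.

*Step 2: pairs.* Put $\Phi=\mathbb E[w_1\mathbf 1\{R_2+W_2\ge R_1\}]$, the quantity to be bounded. With $d=R_1-R_2$, define

$$Q=w_1\,\nu_{L_2}\big([d,\infty)\big)+w_2\,\nu_{L_1}\big([-d,\infty)\big).$$

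Then $\mathbb E\,Q=2\Phi$, and $Q$ is unchanged when the two copies are exchanged. We bound $Q$ in three cases.

- If $L_1=L_2$, symmetry of $\nu_{L_1}$ gives $Q\ge w_1$.
- If $L_1<L_2$ and $d\le0$, the first term gives $Q\ge w_1/2$.
- If $L_1<L_2$ and $d>0$, then $w_1\ge w_2$, symmetry and (1) give
$$Q\ge w_2\Big[\nu_{L_2}\big((d,\infty)\big)+1-\nu_{L_1}\big((d,\infty)\big)\Big]\ge w_2=\frac{w_1}2-g(L_1,L_2).$$

Since $\mathbb E\,Q=2\,\mathbb E[Q\mathbf 1\{L_1<L_2\}]+\mathbb E[Q\mathbf 1\{L_1=L_2\}]$, we obtain

$$\Phi\ge\tfrac12\mathbb E\big[w_1\mathbf 1\{L_1\le L_2\}\big]-\Psi,\qquad \Psi=\mathbb E\big[g(L_1,L_2)\mathbf 1\{L_1<L_2,\ R_1>R_2\}\big]. \tag{6}$$

*Step 3: triples.* We show that $\Psi\le0$. By (5), replacing $g(L_1,L_2)$ with

$$\chi=g(L_1,L_2)+g(L_2,L_3)+g(L_3,L_1)$$

does not change $\Psi$. On the event $L_1<L_2$, direct substitution gives

$$\chi=\begin{cases}-w_1/2,&L_3<L_1,\\ \phantom{-}w_3/2,&L_1<L_3<L_2,\\ -w_2/2,&L_2<L_3,\\ \phantom{-}0,&L_3\in\{L_1,L_2\}.\end{cases}$$

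In each of the first three cases, relabel the copies in increasing order of level. This yields

$$\Psi=\tfrac12\mathbb E\Big[w_2\mathbf 1\{L_1<L_2<L_3\}\big(\mathbf 1\{R_1>R_3\}-\mathbf 1\{R_1>R_2\}-\mathbf 1\{R_2>R_3\}\big)\Big].$$

If $R_1>R_3$, then $R_1>R_2$ or $R_2>R_3$. Hence $\Psi\le0$.

*Step 4: the constant.* By (6) and the definition of $w$,

$$\Phi\ge\tfrac12\mathbb E\big[w(L)\big(1-F(L-)\big)\big]=\mathbb E\Big[w(L)-\frac1{1+F(L)}\Big]=1-\mathbb E\,\frac1{1+F(L)}.$$

Since $F(L)\ge U$, the last expectation is at most $\ln2$. If $L$ takes at most $N$ values, write its cumulative probabilities as $0=t_0\le t_1\le\dots\le t_N=1$. The arithmetic–geometric mean inequality gives

$$\mathbb E\,\frac1{1+F(L)}=\sum_{\ell=1}^N\frac{t_\ell-t_{\ell-1}}{1+t_\ell}=N-\sum_{\ell=1}^N\frac{1+t_{\ell-1}}{1+t_\ell}\le N\big(1-2^{-1/N}\big),$$

as the ratios in the last sum have product $1/2$. In both cases $\Phi\ge\kappa_N$. ∎

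Next we control the sampling error within a fold. We use the inequality of Kingman (1962): a random walk started at zero, with i.i.d. increments of mean $-\mu<0$ and variance $v<\infty$, has expected supremum at most $v/(2\mu)$.

**Lemma A.2.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. real random variables. Put $G(t)=\mathbb P(\xi_1\ge t)$ and $\hat G(t)=\frac1m\sum_i\mathbf 1\{\xi_i\ge t\}$. For $0<\rho<1$,*

$$\mathbb E\sup_t\big(\rho G(t)-\hat G(t)\big)\le\frac1m\Big(\rho+\frac{\rho^2}{2(1-\rho)}\Big).$$

**Proof.** By the quantile representation of $-\xi_i$, we may assume $\mathbf 1\{\xi_i\ge t\}=\mathbf 1\{U_i\le G(t)\}$ with i.i.d. uniform $U_i$. The supremum is then at most

$$\max_{0\le j\le m}\big(\rho U_{(j+1)}-j/m\big),\qquad U_{(m+1)}:=1.$$

Write $U_{(j)}=\Gamma_j/\Gamma_{m+1}$, where the $\Gamma_j$ are partial sums of i.i.d. standard exponentials. The vector $\mathbf U$ of these ratios is independent of $\Gamma_{m+1}$. Hence $\mathbb E[\Gamma_j\mid\mathbf U]=(m+1)U_{(j)}\ge mU_{(j)}$. By conditional Jensen, the expected maximum is at most

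$$\frac1m\,\mathbb E\sup_{j\ge0}\big(\rho\Gamma_{j+1}-j\big).$$

This supremum is $\rho\Gamma_1$ plus the supremum of a random walk whose increments have mean $-(1-\rho)$ and variance $\rho^2$. Kingman's inequality finishes the proof. ∎

**Proof of Theorem 1.** Let $G_k(t)=\mathbb P\big(s_k(X,Y+Z)\ge t\mid s_k\big)$ for a fresh point, and let $\hat G_k$ be its empirical version on fold $k$. For $0<\rho\le1$, put

$$\Delta_k=\sup_t\big(\rho G_k(t)-\hat G_k(t)\big)\ge0,\qquad \bar\Delta=\frac1K\sum_{k=1}^K\Delta_k .$$

For all $(x,y)$,

$$\hat p(x,y)=\frac1K\sum_k\hat G_k\big(s_k(x,y)\big)\ge\frac\rho K\sum_kG_k\big(s_k(x,y)\big)-\bar\Delta. \tag{7}$$

Now fix the training data. Let $S=\{(x,y):\hat p(x,y)\le\alpha\}$, and let $\varepsilon$ be the probability that a fresh $(X,Y)$ lies in $S$. By Lemma A.1(a), the conditional miscoverage is at most $\varepsilon$. We claim that

$$\varepsilon\le c_N\,(\alpha+\bar\Delta)/\rho. \tag{8}$$

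Assume $\varepsilon>0$, and let $\mathbb P_S$ be the law of a fresh $(X,Y,L,Z)$ given $(X,Y)\in S$. When $N=\infty$, we use $L=|Z|$. Under $\mathbb P_S$ we still have $Z\mid(X,Y,L)\sim\nu_L$. Define $w$ from the law of $L$ under $\mathbb P_S$. It does not depend on $k$.

Fix $k$, and set $R=s_k(X,Y)$ and $W=\operatorname{sgn}(Y-\hat f_k(X))\,Z$, with $\operatorname{sgn}(0)=1$. By symmetry, $W\mid(R,L)\sim\nu_L$. Because the score is additive, $s_k(X,Y+Z)\ge R+W$. Therefore $G_k(t)\ge\varepsilon\,\mathbb P_S(R+W\ge t)$ for every $t$, and Lemma 1 gives

$$\mathbb E_S\big[w(L)\,G_k\big(s_k(X,Y)\big)\big]\ge\varepsilon\kappa_N .$$

Multiply (7) by $w(L)$ and integrate under $\mathbb P_S$. Since $\hat p\le\alpha$ on $S$ and $\mathbb E_S\,w(L)=1$, we get $\alpha\ge\rho\,\varepsilon\kappa_N-\bar\Delta$. This proves (8).

Given $s_k$, the scores in fold $k$ are i.i.d. with tail function $G_k$. Taking expectations in (8) and applying Lemma A.2 to each fold gives, for $\rho<1$,

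$$\mathbb E\,\varepsilon\le c_N\Big(\alpha+\alpha\,\frac{1-\rho}\rho+\frac1m+\frac\rho{2m(1-\rho)}\Big).$$

The choice $(1-\rho)/\rho=(2\alpha m)^{-1/2}$ proves the first claim.

For the second, take $\rho=1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\Delta_k>t)\le2e^{-2mt^2}$ for $t>0$. A union bound over $k$ and (8) complete the proof. ∎

### A.3 Sharpness

All our constructions have $Y=0$ and $\hat f\le0$, and they share two devices.

*Independent seeds.* The features include a coordinate $V$, uniform on $[0,1)$ and independent of everything else. The learner uses it only to compute a seed, the sum of the training values of $V$ modulo $1$.

The seeds $\theta_1,\dots,\theta_K$ of the $K$ models are i.i.d. uniform. Indeed, the $K$ within-fold sums are i.i.d. uniform modulo $1$, and $\theta$ is their image under the nonsingular integer matrix $\mathbf 1\mathbf 1^\top-I$. Thus $\mathbb E\,e^{2\pi\mathrm i\langle v,\theta\rangle}=0$ for every nonzero $v\in\mathbb Z^K$. The seeds are also independent of all other features and of the noise. A deterministic, order-invariant learner can therefore make independent random choices in the $K$ fits.

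*Concentration.* Suppose that, for a test input $x$, the quantity $\hat p(x,0)$ is an average of $K$ i.i.d. variables in $[0,1]$ with mean at most $\alpha-2\eta$. If $K\ge1/\eta$, then $\alpha-\eta\le\alpha-1/n$. Hoeffding's inequality and Lemma A.1(b) give

$$\mathbb P\big(0\notin\widehat{\mathcal C}_{\rm noisy}(x)\big)\ge\mathbb P\big(\hat p(x,0)\le\alpha-\eta\big)\ge1-e^{-2K\eta^2}. \tag{9}$$

**Proof of Theorem 2.** Put $t_\ell=2^{\ell/N}-1$ for $0\le\ell\le N$, and $q=1-2^{-1/N}$. Then

$$t_\ell-t_{\ell-1}=q(1+t_\ell). \tag{10}$$

Let $X=(H,V)$, where $\mathbb P(H=0)=1-\beta$ and $\mathbb P(H=\ell)=\beta(t_\ell-t_{\ell-1})$ for $1\le\ell\le N$. For a large constant $\lambda$, let $Z=\lambda^{2\max(H,1)}\xi$, with $\xi$ an independent standard Gaussian.

The learner draws $a\in\{0,\dots,N-1\}$ from its seed. Each $a\ge1$ has probability $q$, and $a=0$ has the remaining probability, which is positive because $Nq\le\ln2$. It outputs $\hat f(X)=-r_a(H)$, where

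$$r_a(0)=0,\qquad r_a(\ell)=\lambda^{2N+1}\big(1+\mathbf 1\{\ell\le a\}\big)+\lambda^{2\ell-1}\quad(\ell\ge1).$$

A test point with $H=\ell\ge1$ has clean score $r_a(\ell)$. A held-out point with $H=j$ has noisy score $|r_a(j)+Z|$. Consider the probability that the latter is at least the former, as $\lambda\to\infty$.

For $j=0$, it tends to zero. For $j\ge1$, the event $r_a(j)+Z<0$ has vanishing probability, so the limit is that of $\mathbb P\big(\xi\ge(r_a(\ell)-r_a(j))/\lambda^{2j}\big)$. This limit is

- $1$ if $j\le a<\ell$;
- $1/2$ if $\ell\le j\le a$ or $a<\ell\le j$;
- $0$ otherwise.

Averaging over $j$ gives the limit $\beta\Lambda_a(\ell)$, where

$$\Lambda_a(\ell)=\begin{cases}(t_a-t_{\ell-1})/2,&\ell\le a,\\ t_a+(1-t_{\ell-1})/2,&\ell>a.\end{cases}$$

For $1\le\ell<N$,

$$\Lambda_a(\ell+1)-\Lambda_a(\ell)=-\frac{t_\ell-t_{\ell-1}}2+\mathbf 1\{a=\ell\}\,\frac{1+t_\ell}2 .$$

By (10), this has mean zero over $a$. Thus $\mathbb E_a\Lambda_a(\ell)$ does not depend on $\ell$. At $\ell=N$, (10) gives $(1-t_{N-1})/2=q\,t_N$, so

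$$\mathbb E_a\Lambda_a(N)=q\sum_{j=1}^Nt_j=\sum_{j=1}^N(t_j-t_{j-1})-Nq=\kappa_N .$$

It follows that $\mathbb E\,\hat p(x,0)\to\beta\kappa_N<\alpha$ for each of the $N$ nonzero values of $H$. These expectations do not depend on $K$ or $m$. Fix $\lambda$ and $\eta>0$ such that all of them are at most $\alpha-2\eta$.

The contribution of fold $k$ to $\hat p(x,0)$ depends only on $\theta_k$ and the pairs $(H_i,Z_i)$ in that fold. The contributions are therefore i.i.d., and (9) applies to every test input with $H\ge1$. These inputs have probability $\beta$. ∎

**Proof of Corollary 1.** Theorem 1 gives the upper bound, uniformly in $K$. Theorem 2 gives the lower bound for finite $N$, uniformly in $m$. For $N=\infty$, use $\mathrm{Err}_\infty\ge\mathrm{Err}_N$ and $c_N\to c_\infty$. ∎

### A.4 Normalized Scores

**Proof of Proposition 2.** Choose an integer $J$ with $\beta(J+1)/(4J)<\alpha$. Let $X=(H,V)$, where $\mathbb P(H=0)=1-\beta$ and $\mathbb P(H=h)=\beta/J$ for $1\le h\le J$. From its seed, the learner chooses $\tau(h)=h$ or $\tau(h)=J+1-h$, each with probability $1/2$. On $H=0$ it sets $\hat f=0$ and $\hat u=1$. On $H=h\ge1$ it sets

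$$\hat u=\lambda^{-2\tau(h)},\qquad \hat f=-\hat u\,r(h),\qquad r(h)=\lambda^{2J+1}+\lambda^{2\tau(h)-1}.$$

A point with $H=h\ge1$ then has clean score $r(h)$ and noisy score $|r(h)+\lambda^{2\tau(h)}Z|$.

Fix a test point with $H=h\ge1$, and let $\lambda\to\infty$. As in the previous proof, a held-out point with $H=j$ is counted in $\hat p$ with limiting probability $1/2$ if $j\ge1$ and $\tau(j)\ge\tau(h)$, and $0$ otherwise. Averaging over $j$ and $\tau$ gives

$$\mathbb E\,\hat p(x,0)\longrightarrow\frac\beta{2J}\cdot\frac{(J-h+1)+h}2=\frac{\beta(J+1)}{4J}<\alpha .$$

Fix $\lambda$ large and apply (9) as before. ∎

### A.5 The Jackknife+ and Small Folds

We prove a more general statement and then deduce Theorem 3.

**Proposition A.1.** *Let $Z$ be as in Theorem 3. Fix integers $m\ge1$ and $M\ge2$, and let $\gamma>0$ satisfy*

$$(M-1)\gamma\le1,\qquad \frac\gamma4+(m-1)(M-1)^2\gamma^2<\alpha. \tag{11}$$

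*There are a distribution of $(X,Y)$ and a learning algorithm with the residual score whose clean miscoverage has lower limit at least $\gamma(1-1/M)$ as $K\to\infty$.*

**Proof.** Let $X=(H,U,V)$ have independent coordinates. The variable $U$ is uniform on $[0,1]$, and $H\in\mathbb Z/M\mathbb Z$ equals each nonzero residue with probability $\gamma$. Since $Y=0$, we have $\tilde Y=Z$.

The learner draws a fair sign $B$ from its seed and computes the checksum of its training set,

$$\Sigma=\sum_iH_i\,\mathbf 1\{\tilde Y_i>0\}\pmod M.$$

For a large constant $A$, it outputs $\hat f=-Ar$, where

$$r(h,u,v)=\begin{cases}0,&h=0,\\ 2+Bu,&h\ne0,\ h=-\Sigma,\\ 4,&h\ne0,\ h\ne-\Sigma.\end{cases}$$

Let $\mathcal E$ be the event that the checksum of all $n$ points is zero. Its summands are i.i.d. and give positive probability to every residue, so $\mathbb P(\mathcal E)\to1/M$. On $\mathcal E$, the value $-\Sigma$ used by model $k$ equals the checksum of fold $k$.

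Define $\hat p^*$ in the same way as $\hat p$, but with $-\Sigma$ replaced in every model by the checksum of its held-out fold. Then $\hat p^*=\hat p$ on $\mathcal E$. Without conditioning on $\mathcal E$, the quantity $\hat p^*(x,0)$ is an average of $K$ i.i.d. variables in $[0,1]$.

Fix $x=(h,u,v)$ with $h\ne0$. Point $i$ is counted in $\hat p^*(x,0)$ when

$$|Ar(X_i)+Z_i|\ge Ar(x),$$

where $r$ is the modified model of its fold. We set aside two events. The first is $|Z_i|\ge A$. The second is that both $i$ and some other point in its fold have $H\ne0$, which has probability at most $(m-1)(M-1)^2\gamma^2$. Outside these events, almost surely one of four cases holds.

1. $H_i=0$. The noisy score is below $A$ and $r(x)\ge1$, so $i$ is not counted.
2. $H_i\ne0$ and $Z_i<0$. The fold checksum is zero, so $r(X_i)=r(x)=4$. The noisy score is below $4A$, and $i$ is not counted.
3. $H_i\notin\{0,h\}$ and $Z_i>0$. The fold checksum is $H_i$, so $1\le r(X_i)\le3$ and $r(x)=4$. Again $i$ is not counted.
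4. $H_i=h$ and $Z_i>0$. The fold checksum is $h$, and $i$ is counted exactly when $B(U_i-u)+Z_i/A\ge0$.

In the last case, being counted requires $B(U_i-u)>0$ or $|U_i-u|\le|Z_i|/A$. By independence,

$$\mathbb P\big(H_i=h,\ Z_i>0,\ B(U_i-u)>0\big)=\gamma/4.$$

Consequently, uniformly over $x$ with $h\neq0$,

$$\mathbb E\,\hat p^*(x,0)\le\frac\gamma4+(m-1)(M-1)^2\gamma^2+\mathbb P(|Z|\ge A)+\mathbb E\min\Big\{1,\frac{2|Z|}A\Big\}.$$

The last two terms vanish as $A\to\infty$. By (11), we can fix $A$ and $\eta>0$ such that the right side is at most $\alpha-2\eta$. For $K\ge1/\eta$, Lemma A.1(b) and Hoeffding's inequality give

$$\mathbb P\big(0\notin\widehat{\mathcal C}_{\rm noisy}(x)\big)\ge\mathbb P\big(\mathcal E\cap\{\hat p^*(x,0)\le\alpha-\eta\}\big)\ge\mathbb P(\mathcal E)-e^{-2K\eta^2}.$$

The right side tends to $1/M$, and test inputs with $h\ne0$ have probability $(M-1)\gamma$. ∎

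**Proof of Theorem 3.** For part 1, take $m=1$ and $M=\lfloor1/(4\alpha)\rfloor+1$. Every $\gamma\in(0,4\alpha)$ satisfies (11). Since $1/M<4\alpha$, a value of $\gamma$ close enough to $4\alpha$ gives $\gamma(1-1/M)\ge4\alpha(1-4\alpha)$.

For part 2, take $\gamma=4\alpha(1-1/M)$. Then $(M-1)\gamma\le4\alpha M\le1$, and

$$(m-1)(M-1)^2\gamma^2<16\alpha^2mM^2\le\frac\alpha M=\alpha-\frac\gamma4 .$$

So (11) holds, and Proposition A.1 applies. ∎

**Proof of Corollary 2.** Proposition 1 gives the upper bound. As $\alpha m\to0$, we can let $M\to\infty$ in part 2 of Theorem 3. This gives the lower bound, since $\mathrm{Err}_N\ge\mathrm{Err}_1$. ∎
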